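\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}
\def\Span{\mathrm{Span}}
\def\R{{\bf R}}

\begin{document}
\title{The Subset Smoothing algorithm for a latent $k$-simplex\\ loses exactly a factor $k\log k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Subset Smoothing algorithm of Bhattacharyya and Kannan finds the vertices of a latent $k$-simplex by optimizing $k$ linear functions over averages of data points. With separation $\alpha$ and relative noise $\eps$, they prove error $O(k^4\eps/\alpha)$ when $\eps\lesssim\alpha^3/k^9$, and ask for a better dependence on $k$. We determine how far these bounds can be improved. At constant confidence, the worst-case error of their algorithm is
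$$\Theta\big(\min\{1,\ (k\log k)\,\eps/\alpha\}\big),$$
so the noise it tolerates is $\Theta(\alpha/(k\log k))$. The lower bound is an explicit example, and the upper bound is a new analysis of the unchanged algorithm. We also prove:
\begin{itemize}
\item No other adaptive, randomized choice of the $k$ linear functions avoids error $\Omega(\min\{1,\eps k\log k\})$, already for $\alpha=\Theta(1/\sqrt{\log k})$.
\item On $n$ points with noise bounded column by column, the selection loop of Vertex Component Analysis loses a factor $\Theta(k\sqrt{\log k\log n}/\alpha)$.
\end{itemize}
\end{abstract}

\section{Introduction}
Topic models, mixed membership block models and adversarial clustering share a geometric core. The data are perturbed points of an unknown simplex, and its vertices are the parameters to be learned. Bhattacharyya and Kannan \cite{BK} isolated this problem and gave one fast algorithm, LKS, for all three. It optimizes $k$ linear functions over a polytope built from the data and returns the $k$ optimizers.

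Their guarantee requires the signal to exceed the noise by a factor $k^9$. They ask whether this can be reduced substantially, and point to the factor $k^{1/4}$ known for Gaussian mixtures. The loss could come from the analysis, from the rule that picks the linear functions, or from spending only one optimization on each vertex. We show that everything beyond $k\log k$ comes from the analysis. We also show that, in the worst case, no other rule removes the remaining factor $k$.

\section{The Latent $k$-simplex problem}
\paragraph{Notation:} The columns $M_1,\dots,M_k\in\R^d$ of $M$ are the vertices of a simplex $K$, with $k\ge2$. The latent points are the $n$ columns of $P=MW$, where $W$ is nonnegative with column sums 1. The data matrix is $A=P+E$. We write $A_j$ for a column and $A_S$ for the average of the columns in $S$, and likewise for other matrices. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $s_i(\cdot)$ is the $i$th singular value. The letters $c,C,k_0$ denote positive absolute constants.

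Let $\Delta=\max_a|M_a|$ and let $m=\delta n$ be an integer. An \emph{$(\alpha,\eps)$-instance}, for $\eps>0$, satisfies the following.

\begin{assum}[Well-Separatedness]\label{sep}
Each $M_a$ is at distance at least $\alpha\Delta$ from the span of the other vertices.
\end{assum}
\begin{assum}[Proximate Latent Points]
For each $a$ there is a set $S_a$ of $m$ indices with $|P_j-M_a|\le4\eps\Delta$ for all $j\in S_a$.
\end{assum}
\begin{assum}[Spectrally Bounded Perturbations]
$\|E\|\le\eps\Delta\sqrt m$.
\end{assum}

Thus $\eps\Delta$ plays the role of $\sigma/\sqrt\delta$ in \cite{BK}. The error of an output $x_1,\dots,x_k$ is
$$\err=\Delta^{-1}\min_\pi\max_r|x_r-M_{\pi(r)}|,$$
where $\pi$ ranges over permutations. We take $\Delta=1$ except in Section \ref{anyrule}. Then $|E_S|\le\eps$ whenever $|S|=m$. The \emph{subset smoothed polytope} $K'$ is the convex hull of the points $A_S$ with $|S|=m$.

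\section{Statement of Algorithm}
Let $V_k$ be the span of the top $k$ left singular vectors of $A$. For subspaces of equal dimension, $\sin\Theta(V,V')$ is the largest distance from a unit vector of $V$ to $V'$. It is symmetric and satisfies the triangle inequality.

\medskip\noindent{\bf Algorithm LKS} \cite{BK}. Take a $k$-dimensional subspace $V$ with $\sin\Theta(V,V_k)\le1/2$. For $r=1,\dots,k$:
\begin{enumerate}
\item Draw a standard Gaussian vector $u$ in $U=V\cap\{x_1,\dots,x_{r-1}\}^\perp$.
\item Output $x_r=A_S$, where $S$ maximizes $|u\cdot A_S|$ among sets of size $m$.
\end{enumerate}
Only the direction of $u$ matters, and ties are broken arbitrarily. In \cite{BK}, $V$ is found by subspace power iteration.

A \emph{$k$-probe algorithm} is given $k,\delta,\alpha,\eps$ and $V_k$. In each of $k$ stages it picks any $u\ne0$, using its coins and the earlier answers. It receives a vertex of $K'$ maximizing $u\cdot x$ or, if it prefers, $|u\cdot x|$. It outputs the $k$ answers, and its computation is unrestricted. LKS with $V=V_k$ is such an algorithm when ties are resolved at a vertex.

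\section{Main results}
Informally, LKS multiplies the noise by $(k\log k)/\alpha$, and it works until this product reaches a constant. We state the example first.

\begin{theorem}\label{lower}
Let $k\ge k_0$ be even, $0<\alpha\le1$, $0<2\eps/\alpha\le\rho\le1/2$ and $m\ge1$. There is an $(\alpha,\eps)$-instance with $d=k$ and $n=k(k-1)m$ on which LKS satisfies
$$\Pr(\err\ge\rho/2)\ \ge\ 1-\exp\Big(-\frac{\eps k\ln k}{80\,\alpha\rho}\Big)-\exp(-k^{1/4}).$$
\end{theorem}

\begin{theorem}\label{upper}
Let $0<p\le1/2$ and $\eps\le c\,p\alpha/(k\ln(k/p))$. On every $(\alpha,\eps)$-instance, with probability at least $1-p$, LKS has
$$\err\le C\,\frac{k\ln(k/p)}{p}\cdot\frac{\eps}{\alpha}.$$
\end{theorem}

\begin{corollary}
Let $k\ge k_0$ be even, $\eps\le\alpha/4$ and $1/k\le p\le1/2$. The smallest error that LKS guarantees with probability $1-p$ on all $(\alpha,\eps)$-instances is
$$\Theta\Big(\min\Big\{1,\ \frac{k\ln k}{p}\cdot\frac{\eps}{\alpha}\Big\}\Big).$$
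\end{corollary}
\begin{proof}
Apply Theorem \ref{lower} with $\rho=\min\{1/2,\ \eps k\ln k/(240p\alpha)\}$, noting that $1-e^{-3p}\ge1.5p$. For the other direction use Theorem \ref{upper} and the trivial bound $\err\le2+\eps$.
\end{proof}

The theorem of \cite{BK} has $p$ of order $k^{-1/2}$. At that confidence both $k^9$ and $k^4$ become $k^{3/2}\log k$, the factor $\alpha^3$ becomes $\alpha$, and none of these can be improved.

\begin{theorem}\label{probe}
Let $k\ge k_0$, $\alpha=1/(120\sqrt{\ln k})$ and $0<\eps\le\rho\le1/2$. For every $k$-probe algorithm there is an $(\alpha,\eps)$-instance with $d=k$ on which
$$\Pr(\err\ge\rho/9)\ \ge\ 1-\exp(-c\,\eps k\ln k/\rho)-1/k.$$
\end{theorem}

In particular, at this separation every $k$-probe algorithm breaks down at $\eps=C/(k\log k)$. None improves on the error of LKS by more than $O(\sqrt{\log k})$.

\paragraph{Literature related to Subset Smoothing}
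Bakshi et al.\ \cite{BBKWZ} speed up LKS under an extra spectral assumption. They assume $\eps\lesssim\alpha^2/k^9$ and keep the error $O(k^4\eps/\alpha)$. We know of no better analysis of LKS, and of no earlier example whose loss grows with $k$.

Bhattacharyya, Kannan and Kumar \cite{BKK} tolerate $\eps\lesssim\alpha^2/\sqrt k$ under a weaker notion of separation, using $k^{\mathrm{poly}(1/\alpha)}$ probes. Theorem \ref{probe} shows that $k$ probes cannot match this. They also prove a lower bound for deterministic polynomial time algorithms against an adversarial oracle of error $8\ln d/\sqrt d$. Ours allows only $k$ probes, but it covers randomized algorithms and the exact polytope $K'$ of a data set, at the much smaller noise $1/(k\log k)$.

Several of our tools have precedents. Small gaps between a winner and a runner-up are studied in \cite{BV}, and anti-concentration of Gaussian maxima in \cite{CCK}. Charging near misses to a capture that happens only once is familiar from random metric decompositions \cite{Bartal}. Claim \ref{region} is a sample compression argument \cite{LW}.

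\section{Vertex Component Analysis as a special case}
Nadisic, Gillis and Kervazo \cite{NGK} observed that LKS with $m=1$ is essentially Vertex Component Analysis (VCA) \cite{NB}, a standard method in hyperspectral unmixing. In that literature the noise is usually bounded column by column. Our proofs cover this model too.

\begin{theorem}\label{vca}
Suppose Assumption \ref{sep} holds, every $M_a$ is a column of $P$, and $|E_j|\le\eps$ for all $j$. Run the loop of LKS with $m=1$ and $V=\R^d$, and put $\kappa=k\sqrt{\ln k\ln n}\;\eps/\alpha$. If $\kappa\le c$, then $\err\le C\kappa$ with probability at least $0.9$. Conversely, for even $k\ge k_0$, $n\ge k^3$ and $\eps\le\alpha/4$, some such input has $\err\ge c\min\{1,\kappa\}$ with probability at least $0.9$.
\end{theorem}

The deterministic relative of VCA is the successive projection algorithm. Its error is $O(\eps/s_k(M)^2)$ \cite{GV}, which Barbarino and Gillis \cite{BG} proved tight; they leave VCA outside their scope. Assumption \ref{sep} always holds with $\alpha=s_k(M)$. So random directions make the dependence on conditioning linear instead of quadratic, at the price of a factor of about $k$.

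\section{Technical Lemmas}
These lemmas are used for the upper bound. Fix $0<p\le1/2$ and put
$$L=\ln(k/p)\ge\ln4,\qquad t=\frac{\alpha}{8\sqrt L}.$$

\subsection{Closeness of Subspaces}
The first lemma follows the argument of \cite{BK}, under a weaker hypothesis.

\begin{lemma}\label{dual}
Let $\eps\le\alpha/(104k)$. Then the $S_a$ are disjoint and $s_{k+1}(A)\le s_k(A)/99$. Moreover there are $f_1,\dots,f_k\in V$ with $f_a\cdot M_b={\bf 1}[a=b]$ and $|f_a|\le2/\alpha$.
\end{lemma}
\begin{proof}
Distinct vertices are at least $\alpha>8\eps$ apart, so the $S_a$ are disjoint. Since $|Mx|\ge\alpha\max_a|x_a|$, we have $s_k(M)\ge\alpha/\sqrt k$. The matrix $P$ maps the orthonormal vectors ${\bf 1}_{S_a}/\sqrt m$ to $\sqrt m\,P_{S_a}$. Hence
$$s_k(P)\ge\sqrt m\,(\alpha/\sqrt k-4\eps\sqrt k)\ge100\eps\sqrt m.$$
So $s_k(A)\ge99\eps\sqrt m$, while $s_{k+1}(A)\le\|E\|\le\eps\sqrt m$.

A unit vector of $V_k$ is $Az$ with $|z|\le1/s_k(A)$, so it lies within $|Ez|\le1/99$ of $\Span(M)$. Thus $\sin\Theta(\Span(M),V)\le0.52$, and projection onto $V$ keeps at least half the length of each vector in $\Span(M)$. Each projected vertex is therefore at least $\alpha/2$ from the span of the others. Take the $f_a$ to be the dual basis.
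\end{proof}

The gap between $s_k(A)$ and $s_{k+1}(A)$ means that $O(\log d)$ power iterations still find $V$ with high probability. So the running time of LKS is unchanged.

\subsection{Sharing the noise among the vertices}
\begin{lemma}\label{stage}
Let $\eps\le\alpha/(104k)$. There are numbers $\psi_a\ge\eps$, depending only on the instance, $V$ and $p$, with
$$\nu:=\Big(\sum_a\psi_a^2\Big)^{1/2}\le21\eps\sqrt{kL},$$
such that a standard Gaussian $u$ in any subspace of $V$ has both of the following properties with probability at least $1-p/k$.
\begin{enumerate}
\item[(a)] $|u\cdot E_S|\le\nu$ whenever $|S|=m$, and $|u\cdot(A_{S_a}-M_a)|\le\nu$ for all $a$.
\item[(b)] Let $s=\pm1$ and let $S$ maximize $su\cdot A_S$ among sets of size $m$. Suppose $D_a:=su\cdot(M_\ell-M_a)>0$ for all $a\ne\ell$. Then $W_S=w'+w''$ with $w',w''\ge0$ and
$$\sum_{a\ne\ell}w'_aD_a\le4\psi_\ell,\qquad \|w''\|_1\le32\sum_{a\ne\ell}\frac{\psi_a^2}{D_a^2}.$$
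\end{enumerate}
\end{lemma}
\begin{proof}
Define the quadratic forms
$$q_a(u)=\frac1m\sum_{j=1}^nW_{aj}(u\cdot E_j)^2+\frac1m\sum_{j\in S_a}\big(u\cdot(A_j-M_a)\big)^2,$$
and let $T_a$ be the trace of $q_a$ on $V$. The projection of $E$ onto $V$ has squared Frobenius norm at most $k\eps^2m$, and the $S_a$ are disjoint. Hence $\sum_aT_a\le(1+2+32)k\eps^2$. Put $\psi_a^2=12L(T_a+\eps^2)$, which gives the bound on $\nu$.

The variable $q_a(u)/(T_a+\eps^2)$ is a nonnegative combination of squared standard normals with total weight at most 1. By Jensen's inequality, the exponential of a quarter of it has mean at most $\sqrt2$. So $\Pr(q_a(u)>\psi_a^2)\le\sqrt2e^{-3L}\le p/k^2$. Assume that $q_a(u)\le\psi_a^2$ for all $a$. Since $\sum_aW_{aj}=1$, part (a) follows from Cauchy--Schwarz.

For (b), fix a bijection $j\mapsto j'$ from $S$ to $S_\ell$ that is the identity on $S\cap S_\ell$. Optimality of $S$ gives $su\cdot A_j\ge su\cdot A_{j'}$. Put
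$$b_j=|u\cdot(A_{j'}-M_\ell)|,\qquad \xi_j=|u\cdot E_j|,\qquad \Gamma_j=\sum_{a\ne\ell}W_{aj}D_a.$$
As $\Gamma_j=su\cdot(M_\ell-P_j)$, we get $\Gamma_j\le b_j+\xi_j$. Call $j\in S$ \emph{stray} if $W_{\ell j}<1/2$ and $\Gamma_j\le2\xi_j$. Let $w''$ be the contribution of the stray indices to $W_S$, and $w'$ that of the others.

If $j$ is not stray, then $\Gamma_j\le2b_j+2W_{\ell j}\xi_j$. The averages over $S$ of $b_j$ and of $W_{\ell j}\xi_j$ are each at most $\sqrt{q_\ell(u)}$. This proves the first inequality. If $j$ is stray, H\"older's inequality gives
$$\frac18\le\Big(\sum_{a\ne\ell}W_{aj}\Big)^3\le\Gamma_j^2\sum_{a\ne\ell}\frac{W_{aj}}{D_a^2}\le4\sum_{a\ne\ell}\frac{W_{aj}\xi_j^2}{D_a^2}.$$
Summing over stray $j$ and dividing by $m$ proves the second.
\end{proof}

\subsection{Close calls and clear wins}
Let $(y_b)$ be a Gaussian vector with at least two coordinates, and fix $a$. For $s=\pm1$ put $Y_s=\max_{b\ne a}sy_b$, and let $Y=\max(Y_+,Y_-)$. The \emph{margin} of $a$ is
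$$h_a=\min\{|sy_a-Y_s|:\ s=\pm1,\ Y_s\ge Y-2t\}.$$
Let $Z_a$ be $y_a$ standardized by its conditional mean and variance given the other coordinates. We say that $a$ has a \emph{close call of width $h$} if $h_a\le h$ and $|Z_a|\le2\sqrt L$. It has a \emph{clear win} if $|y_a|>Y+t$. For $h\le t$ these events are disjoint.

\begin{lemma}\label{hazard}
Suppose the conditional standard deviation of $y_a$ is at least $\alpha/4$, and let $C_1=2e^8$. For $h\le t$,
$$\Pr(\text{close call of width }h)\le C_1\,\frac ht\,\Pr(\text{clear win}).$$
\end{lemma}
\begin{proof}
Condition on the other coordinates, and let $s$ satisfy $Y_s\ge Y-2t$. Compare the intervals
$$I_s=\{y:|sy-Y_s|\le h\},\qquad J_s=\{y:Y+t<sy\le Y+2t\}.$$
Any point of $I_s$ is within $5t$ of any point of $J_s$, which is at most $5/(2\sqrt L)$ standard deviations. So the density at a point of $I_s$ with $|Z_a|\le2\sqrt L$ is at most $\exp(5+25/(8L))\le e^8$ times the density anywhere on $J_s$. The intervals have lengths $2h$ and $t$. Finally, $J_+$ and $J_-$ are disjoint and consist of clear wins.
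\end{proof}

\section{Proof of the Lower Bounds}
\subsection{Idea of the Proof}
Take orthonormal vertices. Their inner products with $u$ are independent Gaussians, and the two largest typically differ by a fraction $1/\log k$ of their size. Over $k$ stages the smallest such fraction is about $1/(k\log k)$. Now pull the pure data points inward by $\eps$, and place decoys a fraction $\rho$ of the way along the edges. A decoy wins as soon as $\rho$ times the relative gap is below $\eps$. This allows $\rho\approx\eps k\log k$.

To gain the factor $1/\alpha$, we group the vertices in pairs at angle about $\alpha$. Once one vertex of a pair is found, the other has projected length about $\alpha$, while its noise is still of order $\eps$.

\subsection{Proof of Theorem \ref{lower}}\label{example}
Split $\R^k$ into $k/2$ orthogonal planes. Choose $\phi\in(0,\pi/4]$ with $\sin2\phi=\alpha$. In each plane place two vertices and two \emph{representatives},
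$$M_\pm=(\cos\phi,\ \pm\sin\phi),\qquad R_\pm=\big(\cos\phi,\ \pm(\sin\phi-\eps/\sqrt2)\big).$$
The \emph{decoys} are the points $(1-\rho)M_a+\rho M_b$, for ordered pairs $a,b$ in different planes. The data are $m$ copies of each representative $R_a$, with latent point $M_a$, and $m$ noiseless copies of each decoy. The separation is $\alpha$ and $\|E\|=\eps\sqrt m$, so this is an $(\alpha,\eps)$-instance. Here $V=\R^k$, and all the data lie in $K$.

We have $\alpha/2\le\sin\phi\le\alpha/\sqrt2$ and $\eps\le\alpha/4$. It follows that
\begin{equation}\label{gamma}
M_\pm=(1+\gamma)R_\pm-\gamma R_\mp,\qquad
\frac{\eps}{2\alpha}\le\gamma=\frac{\eps/\sqrt2}{2(\sin\phi-\eps/\sqrt2)}<\frac{2\eps}\alpha\le\rho.
\end{equation}

The \emph{reference run} is LKS applied to the representatives alone. Write $z_a=u\cdot R_a$. In each stage, the $z_a$ of the unselected representatives have a joint density, the other $z_a$ vanish, and different planes are independent. By (\ref{gamma}), every coefficient of a decoy in the basis $(R_a)$ has absolute value less than 1. So almost surely the best representative ties with no other point.

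Use the same Gaussians in the real run. The two runs agree until some decoy beats every representative in absolute value, and at that stage the real run outputs an average of decoys. In every plane, such an average has first coordinate at most $(1-\rho)\cos\phi$. It is therefore at least $\rho/\sqrt2$ from every vertex. It remains to bound from below the probability that a decoy beats every representative at some stage of the reference run.

Call a stage \emph{finishing} if it selects the second representative of a plane. Suppose $R_a$ is the only unselected representative in its plane. Then $z_a\sim N(0,\beta^2)$, where $\beta$ is the distance from $R_+$ to the line spanned by $R_-$. Let $b$ maximize $|z_b|$ over the other planes, and write $z_b=sY$ with $s=\pm1$ and $Y\ge0$. The stage selects $R_a$ exactly when $|z_a|>Y$. Put $\tau=\gamma/(2\rho)$.

\begin{claim}\label{decoy}
If $Y<sz_a\le(1+\tau)Y$, then a decoy beats every representative.
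\end{claim}
\begin{proof}
Put $z=sz_a$. By (\ref{gamma}), $su\cdot M_a=(1+\gamma)z$ and $su\cdot M_b\ge Y$. So the decoy $x=(1-\rho)M_a+\rho M_b$ satisfies
$$su\cdot x-z\ge(1-\rho)\gamma z-\rho(z-Y)>\gamma Y/2-\rho\tau Y=0.\qedhere$$
\end{proof}

Call a finishing stage \emph{marked} if the condition of the claim holds or $Y<\beta\sqrt{\ln k}$. The standard Gaussian tail $Q$ satisfies
\begin{equation}\label{tail}
Q(x+h)\le e^{-xh}Q(x)\qquad(x,h\ge0).
\end{equation}
Also $z_a$ is symmetric and independent of $(s,Y)$. So, given the past and given that the stage is finishing, it is marked with probability at least
$$\lambda=\tfrac12\big(1-e^{-\tau\ln k}\big)\ge\tfrac14\min\Big\{1,\frac{\eps\ln k}{4\alpha\rho}\Big\}.$$
The probability that none of the first $\lfloor k/4\rfloor$ finishing stages is marked is thus at most $e^{-\lambda k/5}$.

Until these stages are over, at least $k/4$ planes other than that of $a$ are unfinished. Each has a representative $R_b$ for which $z_b$ has standard deviation at least $\beta$. Hence, for large $k$,
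$$\Pr(Y<\beta\sqrt{\ln k})\le\big(1-2Q(\sqrt{\ln k})\big)^{k/4}\le e^{-k^{1/3}}.$$
Take a union bound over the stages and over $a$. Claim \ref{decoy} applies at some stage, except with probability $e^{-\lambda k/5}+k^2e^{-k^{1/3}}$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{probe}}\label{anyrule}
A general algorithm can use what earlier answers reveal about the vertices it has not seen. We choose the instance so that those vertices stay independent and log-concave. We need three standard facts.
\begin{itemize}
\item A nonzero linear functional of a vector with log-concave density has a log-concave density and a log-concave tail function \cite{Pre}.
\item If $N\le k/4$, a $k\times N$ matrix with independent centered Gaussian entries of variance $1/k$ has all singular values in $[1/3,2]$, except with probability $2e^{-k/72}$ \cite[Corollary 5.35]{Ver}.
\item If $b$ is uniform on the unit sphere of an $i$-dimensional space, then $\Pr(|u\cdot b|>x|u|)\le2e^{-ix^2/2}$.
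\end{itemize}

\paragraph{The instance.} Let $N=\lfloor k/4\rfloor$, $\gamma=\eps/6$ and $\tau=\gamma/(2\rho)$. Draw representatives $R_1,\dots,R_N$ independently from the centered Gaussian measure $\mu$ with covariance $I_k/k$. Put $M_a=(1+\gamma)R_a$. The other $k-N$ vertices are \emph{fillers}: a uniformly random orthonormal basis of $\{R_1,\dots,R_N\}^\perp$, scaled by $1/(40\sqrt{\ln k})$. They make $V_k=\R^k$, so that $V_k$ reveals nothing.

The data are $m$ copies of each $R_a$, with latent point $M_a$, together with $m$ noiseless copies of each filler and of each decoy $(1-\rho)M_a+\rho M_b$ for distinct $a,b\le N$. Every vertex of $K'$ is one of these points.

Suppose the singular values of $(R_1,\dots,R_N)$ lie in $[1/3,2]$. Then $1/3\le\Delta\le3$ and $\|E\|\le2\gamma\sqrt m$, so we have an $(\alpha,\eps)$-instance. Each decoy is at least $\rho/3$ from every vertex, and $R_a$ is at least $1/3$ from every vertex other than $M_a$. So $\err\ge\rho/9$ if some answer is a decoy or a repeated representative.

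\paragraph{Clean stages.} Fix the coins of the algorithm, and scale its queries to length $\sqrt k$. The \emph{score} of $x$ is $u\cdot x$ or $|u\cdot x|$, according to the type of query. In the reference run we answer with the representative $R_a$ of highest score. Write that score as $v=su\cdot R_a$, where $s=1$ for a one-sided query. The stage is \emph{clean} if $R_a$ is new, $v>1/10$, and $su\cdot R_b<(1-\tau)v$ for all $b\ne a$. We stop at the first stage that is not clean, or after $\lfloor N/20\rfloor$ stages.

Condition on $r$ clean stages and their answers. The remaining representatives are then independent, with law $\mu$ conditioned on a convex set $\Omega_r$. This set is cut out by $su\cdot x<(1-\tau)v$ for each past stage, and also by $su\cdot x>-v$ for the two-sided ones.

\begin{claim}\label{region}
Except with probability $e^{-N/14}$, every $\Omega_r$ that occurs has $\mu(\Omega_r)\ge3/4$.
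\end{claim}
\begin{proof}
For $T\subseteq[N]$, perform $|T|$ stages of the reference run using only the representatives in $T$. If they are clean, they define a set $\Omega(T)$ independent of the other representatives. If the full run has $r$ clean stages with answer set $T$, then $\Omega_r=\Omega(T)$, and this set contains all the other representatives. A union bound over $|T|\le N/20$ gives $(20e)^{N/20}(3/4)^{19N/20}\le e^{-N/14}$.
\end{proof}

\begin{claim}\label{tie}
If $\mu(\Omega_r)\ge3/4$, the next stage fails to be clean with conditional probability at least $c\min\{1,\eps\ln k/\rho\}$. It has $v\le1/10$ with conditional probability at most $e^{-ck}$.
\end{claim}
\begin{proof}
Let $j=N-r\ge19N/20$, and let $X$ be $u\cdot R$ for a remaining representative $R$. Under $\mu$ this is standard normal, and conditioning removes mass at most $1/4$. So $\Pr(X>1/10)\ge1/5$, which gives the second assertion. Likewise $\Pr(sX>0)\ge1/4$ for both signs.

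Choose $y_0>0$ so that the score of $R$ exceeds $y_0$ with probability $1/j$. Choose $s$ with $\Pr(sX>y_0)\ge1/(2j)$, taking $s=1$ for a one-sided query. With probability at least
$$\binom j2(2j)^{-2}(1-1/j)^{j-2}\ge\frac1{8e},$$
exactly two remaining representatives score above $y_0$, and both have $sX>y_0$.

Condition on this and on the smaller of their scores, $y$. The larger is distributed as $sX$ given $sX>y$. The function $\Lambda(x)=-\ln\Pr(sX>x)$ is convex, so
$$\Lambda((1+\tau)y)-\Lambda(y)\ge\tau\big(\Lambda(y)-\Lambda(0)\big)\ge\tau\ln(j/4).$$
The larger score is therefore at most $(1+\tau)y$ with probability at least $1-(j/4)^{-\tau}$. In that event the stage is not clean, whether or not an old representative wins it.
\end{proof}

Given the representatives, the reference run does not depend on the fillers. By the third fact, all fillers score at most $1/10$ in all its stages, except with probability $2k^{-4}$. By the two claims, it reaches a stage that is not clean and has $v>1/10$, except with probability $\exp(-c\eps k\ln k/\rho)+e^{-ck}$.

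Assume both events. At each clean stage the real answer is the reference answer or a decoy. If no decoy appears, the real run therefore reaches the stage that is not clean. Ties between a new representative and another representative have probability zero. So if the best representative there is old, the answer is a decoy or a repetition. If it is new, some $b\ne a$ has $su\cdot R_b\ge(1-\tau)v$. The decoy for $(a,b)$ then scores at least $(1+\gamma)(1-\gamma/2)v>v$, so the answer is a decoy.

Averaging over the coins and the instance gives one $(\alpha,\eps)$-instance with the stated failure probability. \qed

\section{Proof of Correctness of the Algorithm}
\subsection{Idea of the Proof}
The Hausdorff distance between $K$ and $K'$ bounds the noise in a stage only by $O(\eps|u|)=O(\eps\sqrt k)$, which is too weak by about $\sqrt k$. Lemma \ref{stage} instead gives each vertex a share $\psi_a$ of the noise, of order $\eps\sqrt L$ on average. That share matters mainly when the vertex has a close call. A clear win removes the vertex, so by Lemma \ref{hazard} it has only $O(1)$ expected close calls in the whole run.

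We must also keep errors from compounding. Most of the error in an output is weight placed on other vertices. If each vertex receives little such weight in total, the separation changes by only a constant factor, however small $\alpha$ is.

\subsection{Proof of Theorem \ref{upper}}\label{upperproof}
Put
\begin{equation}\label{eta}
\eta=\frac{\sqrt k\,\nu}{pt},\qquad\text{so that}\qquad k\eps\le\sum_a\psi_a\le\eta pt,\qquad \psi_a\le\nu=\frac{\eta pt}{\sqrt k}.
\end{equation}
We show that if $\eta$ is below a small absolute constant, then $\err\le19\eta$ with probability $1-O(p)$. Lemma \ref{stage} gives $\eta\le168kL\eps/(p\alpha)$. The theorem follows on dividing $p$ by a constant.

Write the outputs as $x_i=Mw^{(i)}+e_i$, where $w^{(i)}=W_S$ and $e_i=E_S$. We will assign distinct vertices $\ell_1,\ell_2,\dots$ to the stages. Vertices not yet assigned are \emph{live}. We maintain, over the completed stages, the invariant
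\begin{equation}\label{inv}
1-w^{(i)}_{\ell_i}\le\frac1{10}\ \text{ for each }i,\qquad\sum_{i:\,\ell_i\ne a}w^{(i)}_a\le\frac1{10}\ \text{ for each }a.
\end{equation}
Let $y_a=u\cdot M_a$. Close calls, clear wins and $Z_a$ refer to the vector of live $y_a$. Call $u$ \emph{typical} if the conclusions of Lemma \ref{stage} hold, $|Z_a|\le2\sqrt L$ for all live $a$, and $|y_a|\ge pt$ for some live $a$. A stage is \emph{regular} if all earlier stages were regular with typical $u$, and (\ref{inv}) holds at its start.

\begin{claim}\label{sd}
In a regular stage, given the past, each live $y_a$ has standard deviation at least $\alpha/4$ conditional on the other live $y_b$.
\end{claim}
\begin{proof}
Let $B$ be $M$ with each column $\ell_i$ replaced by $x_i$. Let $F$ have the columns $f_a$ of Lemma \ref{dual}, and write $F^TB=I+H$. By (\ref{inv}) and (\ref{eta}), each row of $H$ has absolute sum at most $2/10+2k\eps/\alpha\le3/10$. So the rows $\tilde f_a$ of $(I+H)^{-1}F^T$ have length at most $4/\alpha$. They lie in $V$ and satisfy $\tilde f_a\cdot B_b={\bf 1}[a=b]$.

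For live $a$, the vector $\tilde f_a$ thus lies in $U$ and is orthogonal to the other live vertices. After projection onto $U$, the distance from $M_a$ to their span is at least $1/|\tilde f_a|$. That distance is the conditional standard deviation.
\end{proof}

\begin{claim}\label{new}
Consider a regular stage with typical $u$. Let $s$ be the sign of $u\cdot A_S$ for the chosen $S$, let $\ell$ maximize $sy_a$, and put $D_a=s(y_\ell-y_a)$. Then:
\begin{enumerate}
\item[(i)] $\ell$ is live, and $D_a\ge pt/2$ for every $a$ that is not live.
\item[(ii)] A vertex with a clear win equals $\ell$.
\item[(iii)] If $a\ne\ell$ is live and $D_a\le t$, both $a$ and $\ell$ have close calls of width $D_a$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $y^*=\max_a|y_a|\ge pt$. By (\ref{eta}), $\nu\le\min\{y^*,t\}/20$. Lemma \ref{stage}(a) gives
$$sy_\ell\ge|u\cdot A_S|-\nu\ge y^*-2\nu.$$
If $a=\ell_i$ is not live, then $u\cdot x_i=0$ and (\ref{inv}) give $|y_a|\le y^*/5+\nu\le y^*/4$. This proves (i). Part (ii) follows from $sy_\ell>y^*-t$. For (iii), $sy_a\ge y^*-2t$, so the sign $s$ is admissible in the margins of both $a$ and $\ell$. Both margins are then at most $D_a$.
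\end{proof}

We assign this $\ell$ to the stage. Almost surely $D_a>0$ for all $a\ne\ell$.

\begin{claim}\label{count}
For $h\le t$, let $N_a(h)$ count the close calls of width $h$ that $a$ has in regular stages, and put $\lambda=C_1h/t$. Then $\Pr(N_a(h)\ge i)\le(\lambda/(1+\lambda))^i$, and hence ${\bf E}N_a(h)\le\lambda$.
\end{claim}
\begin{proof}
Starting from any history, wait for the first regular stage in which $a$ has such a close call or a clear win. Sum Lemma \ref{hazard} over the stages. The wait ends in a close call with at most $\lambda$ times the probability that it ends in a clear win. So it ends in a close call with probability at most $\lambda/(1+\lambda)$. After a clear win, $a$ is never live in a regular stage again, by Claim \ref{new}(ii). Restarting the wait after each close call proves the claim.
\end{proof}

\paragraph{Four good events.} Each of the following statements about the regular stages fails with probability $O(p)$.

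\smallskip\noindent\emph{(G1) Every $u$ is typical.} Lemma \ref{stage} fails with total probability at most $p$, and the bounds on the $Z_a$ with probability at most $k^2e^{-2L}\le p$. With $j$ live vertices, Claim \ref{sd} and successive conditioning show that all live $|y_a|$ are below $pt$ with probability at most $(4pt/\alpha)^j\le p^j$. These terms sum to at most $2p$.

\smallskip\noindent\emph{(G2) No $a$ has a close call of width $\psi_a/\eta$.} By Claim \ref{count} and (\ref{eta}), this fails with probability at most $\sum_aC_1\psi_a/(\eta t)\le C_1p$.

\smallskip\noindent\emph{(G3) The sum of $\psi_a^2/h_a^2$, over all vertices and all close calls with $\psi_a/\eta<h_a\le t$, is at most $\eta^2$.} Grouping the margins dyadically, the expected sum is at most
$$\sum_a\sum_{i\ge0}\frac{\eta^2}{4^i}\cdot\frac{C_12^{i+1}\psi_a}{\eta t}\le4C_1\eta^2p.$$
Markov's inequality gives the assertion.

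\smallskip\noindent\emph{(G4) With $\theta=(p/k)^{1/3}$, every $a$ has $N_a(\theta t)\le2$ and $N_a(t)\le(1+C_1)L$.} By Claim \ref{count}, this fails with probability at most $k(C_1\theta)^3+ke^{-L}=O(p)$.

\paragraph{The induction.} Assume (G1)--(G4), and suppose stages $1,\dots,r$ are regular. Split each $w^{(i)}$ as in Lemma \ref{stage}(b). For $a\ne\ell_i$, call the pair $(i,a)$ \emph{near} if $a$ is live in stage $i$ with $D_a\le t$, and \emph{far} otherwise. Far pairs have $D_a\ge pt/2$. Near pairs are close calls with $\psi_a/\eta<h_a\le D_a$. So (G3) gives
\begin{equation}\label{stray}
\sum_{i\le r}\|w''^{(i)}\|_1\le32\Big(\eta^2+\frac{k\nu^2}{(pt/2)^2}\Big)=160\eta^2\le\eta.
\end{equation}
By (G2) and Claim \ref{new}, every $a\ne\ell_i$ has $D_a\ge\min\{\psi_{\ell_i}/\eta,\ pt/2\}\ge\psi_{\ell_i}/(2\eta)$ in stage $i$. Hence
\begin{equation}\label{own}
\sum_{a\ne\ell_i}w'^{(i)}_a\le8\eta,\qquad 1-w^{(i)}_{\ell_i}\le9\eta.
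\end{equation}
This is the first half of (\ref{inv}). For the second half, fix $a$ and use $w'^{(i)}_a\le4\psi_{\ell_i}/D_a$.
\begin{itemize}
\item Far pairs contribute at most $8\sum_i\psi_{\ell_i}/(pt)\le8\eta$, since the $\ell_i$ are distinct.
\item At most two near pairs have $D_a\le\theta t$. By (\ref{own}) they contribute at most $16\eta$.
\item There are at most $(1+C_1)L$ other near pairs. Each contributes at most $4\nu/(\theta t)=4\eta p^{2/3}k^{-1/6}\le4\eta e^{-L/6}$. As $Le^{-L/6}<3$, their total is at most $12(1+C_1)\eta$.
\end{itemize}
Adding (\ref{stray}), the total weight that other stages place on $a$ is $O(\eta)\le1/10$. So (\ref{inv}) holds after stage $r$, and by induction all stages are regular. The $\ell_i$ form a permutation, and (\ref{own}) gives $|x_i-M_{\ell_i}|\le18\eta+\eps\le19\eta$. \qed

\begin{remark}\label{cleanup}
The error bound of Theorem \ref{probe} does not extend to $2k$ probes. A second sweep, in the spirit of the clean-up step of Arora et al.\ \cite{AGH}, removes the factor $k\log k$ from the error under the hypothesis of Theorem \ref{upper}. After the last stage, the $\tilde f_a$ form the basis of $V$ dual to the outputs, so they can be computed. The rows of $(I+H)^{-1}-I$ have absolute sums at most $3/7$, so $\tilde f_a\cdot(M_a-M_b)\ge1/2$ for $b\ne a$. Let $Mw+e$ maximize $\tilde f_a\cdot x$ over $K'$. Comparison with $A_{S_a}$ gives $(1-w_a)/2\le6\eps|\tilde f_a|$. This point is therefore within $97\eps/\alpha$ of $M_a$.
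\end{remark}

\subsection{Proof of Theorem \ref{vca}}
Section \ref{upperproof} uses only the vectors $f_a$, the bounds $|E_S|\le\eps\le\psi_a$, and properties (a) and (b) of Lemma \ref{stage}. It does not use $\dim V=k$. Take the $f_a$ to be the dual basis in $\Span(M)$, and set every $\psi_a$ equal to $\psi=\eps\sqrt{2\ln(nk/p)}$. With probability at least $1-p/k$, all $|u\cdot E_j|$ are at most $\psi$, which gives (a). Comparing the chosen column $j$ with a pure column for $\ell$ gives $\sum_{a\ne\ell}W_{aj}D_a\le2\psi$. This is (b) with $w''=0$. For a small constant $p$ we have $\eta=O(\kappa)$, and the upper bound follows.

For the lower bound, take the instance of Section \ref{example} with $m=1$, and add $J=\lfloor\log_2(n/k^2)\rfloor=\Omega(\ln n)$ coordinates. Replace each decoy by $2^J$ copies, with the noise vectors $(\eps/\sqrt J)(\pm1,\dots,\pm1)$ in the new coordinates. Repeat columns to reach $n$.

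In the reference run, the new coordinates of $u$ are independent of the others. With probability at least $1/2$ their $\ell_1$ norm is at least $J/2$. In that case, for either sign $s$, some copy of each decoy gains $\eps\sqrt J/2$ in $su\cdot x$. The computation in Claim \ref{decoy} then shows that a decoy wins whenever $Y<sz_a\le Y+h$, where $h=\eps\sqrt J/(3\rho)$. By (\ref{tail}), the rest of that proof applies with
$$\lambda=\tfrac14\big(1-e^{-h\sqrt{\ln k}/\beta}\big).$$
Since $\beta\le2\sin\phi\le\sqrt2\alpha$, we have $\lambda k\ge c\min\{k,\kappa/\rho\}$. Choose $\rho=\min\{1/2,c'\kappa\}$ for a small constant $c'$. This is at least $2\eps/\alpha$ for large $k$, and it gives $\err\ge\rho/2$ with probability at least $0.9$. \qed

\section{Conclusion}
The error and the noise tolerance of LKS are now known up to constants as functions of $k$ and $\alpha$. A dependence such as $k^{1/4}$ is out of reach for any algorithm that returns the answers to $k$ probes. These are limits of the method; we do not claim them for the learning problem itself.

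Three questions remain. Theorem \ref{probe} leaves a factor $\sqrt{\log k}$ between LKS and the best $k$-probe algorithm, and it treats only one value of $\alpha$. Our examples have $\delta$ of order $1/k^2$, and LKS may do better when $\delta$ is of order $1/k$. Finally, we do not know how the best error falls from Theorem \ref{probe} to Remark \ref{cleanup} as the number of probes grows from $k$ to $2k$.

\end{document}
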